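# The logarithmic threshold of Gaussian equivalence for online learning with shallow neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Theories of learning from structured data often replace the inputs by Gaussian vectors with the same covariance. Goldt et al. conjectured that the pre-activations of a two-layer network stay Gaussian during online stochastic gradient descent (SGD) on data from a deep generator, provided the input covariance has an unspecified weak correlation property. We show that the threshold is a largest eigenvalue of order $\log N$, where $N$ is the input dimension. First, we construct a single-layer generator with $O(\log N)$ identical pixels on which Gaussianity fails at linear sample size, although teacher and initialisation are random. Second, we prove that Gaussianity persists for Lipschitz generators of any depth when the largest eigenvalue is $o(\log N)$. Finally, we show that at the threshold the test error is not determined by the covariances: the student can learn nothing on the Gaussian model while its learning curve on the true data is almost unaffected.

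## 1 Introduction

Consider a neural network trained on a stream of independent samples $(x,y)$, with $x\in\mathbb R^N$. If its few pre-activations are jointly Gaussian, the test error depends on finitely many order parameters. This is the basis of the teacher-student theory of online learning [1]. To apply that theory to structured inputs, one has to know whether training preserves Gaussianity.

**The data model.** We work in the deep hidden manifold model of Goldt, Loureiro, Reeves, Krzakala, Mézard and Zdeborová [2]. A latent vector $c\sim\mathcal N(0,I_D)$, with $D=\Theta(N)$, determines

$$x=\mathcal G(c),\qquad y=\sum_{m=1}^M\tilde v^m\tilde g(\nu^m),\qquad \nu=\tilde Wc/\sqrt D .$$

We allow $\mathcal G$ to use $O(N)$ further standard Gaussian variables that the teacher does not see. We write $\Omega=\mathbb E\,xx^\top$ and $\Phi=\mathbb E\,xc^\top$.

**The learning algorithm.** The student is $\phi=\sum_{k=1}^Kv^kg(\lambda^k)$, with $\lambda=Wx/\sqrt N$. Each step of online SGD uses a fresh sample and changes the weights by

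$$\mathrm dw_i^k=-\frac{\eta}{\sqrt N}\,v^k(\phi-y)g'(\lambda^k)x_i,\qquad \mathrm dv^k=-\frac\eta N(\phi-y)g(\lambda^k).\tag{1}$$

The test error is $\mathrm{pmse}=\frac12\mathbb E(\phi-y)^2$. Throughout, $\mathbb E$ averages over a fresh sample at fixed weights. The symbols $O_P$, $o_P$ and "w.h.p." (with probability tending to one) refer to the teacher, the initialisation and the training data.

**The Gaussian equivalence property.** Let $P_\mu$ be the law of $(\lambda,\nu)$ after $\mu$ steps, and let $P_\mu^*$ be the Gaussian law with the same first two moments. Following [2], we compare them in the maximum-sliced distance

$$d_{\rm MS}(P,P^*)=\sup_{\|\alpha\|\le1}\ \sup_{\|f''\|_\infty,\|f'''\|_\infty\le1}\big|\mathbb E_Pf(\alpha^\top Z)-\mathbb E_{P^*}f(\alpha^\top Z)\big| .$$

The SGD form of the Deep Gaussian Equivalence Conjecture [2, Conjecture 1] asserts that $d_{\rm MS}(P_T,P_T^*)\to0$ for $T=\Theta(N)$, if the teacher weights are i.i.d. and $\Omega$ has some weak correlation property.

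The main rigorous evidence in [2] is a Gaussian Equivalence Theorem (GET) for generators $x=\sigma(Ac)$ and bounded student weights. It tolerates a block of $o(N^{1/4})$ identical pixels. This suggests that the conjecture might allow polynomially large eigenvalues, and [2] closes by asking what a dominant direction does to the dynamics. We provide:

(i) A counterexample with $\|\Omega\|=O(\log N)$, for the architecture used in the experiments of [2] (Theorem 2). For two hidden units, we show that the output of the student collapses to zero, and we find the sharp time at which this happens.

(ii) A matching bound (Theorem 1). It proves the SGD form of the conjecture for centred Lipschitz generators of any depth when $\|\Omega\|=o(\log N)$.

(iii) A generator with $\|\Omega\|=O(\log N)$ whose test error differs by a constant from that of its Gaussian equivalent (Corollary 3).

**Further related work.** The closest result is due to Gheissari and Jagannath [3]. They prove the SGD form of the conjecture for mixtures of product measures, by showing that the weights stay delocalised. They also give a counterexample in which the initialisation is aligned with a coordinate. Young [4] treats a single neuron with independent input coordinates and finds a failure for sparse teachers. In both counterexamples, a non-Gaussian projection is present from the start. In ours, all pre-activations are initially asymptotically Gaussian and SGD creates the failure. Theorem 1 follows the delocalisation strategy of [3] but needs no independence between pixels. It does not cover their mixtures or unbounded losses. For Gaussian inputs with general covariance, the limiting dynamics are established in [5].

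The logarithmic cost of leaving a saddle is familiar from [6], and non-convergence to unstable points goes back at least to [7]. Covariance spikes that carry information about the label are studied in [8, 9], whereas our spike is asymptotically independent of the label. A breakdown of Gaussian equivalence during training was observed numerically in [10]. For empirical risk minimisation, which we do not treat, see [11, 12] for universality and [13, 14] for failures. The view of deep generators as Lipschitz maps comes from [15].

## 2 The threshold for Gaussian equivalence

### 2.1 Statement of the theorems

The quantities $K,M,\eta,\tilde v$ and the initial second layer $v_0$ are fixed. We assume:

- **A1)** The generator is $L$-Lipschitz, where $L\ge1$ may depend on $N$, and $\mathbb Ex=0$.
- **A2)** The functions $g$ and $\tilde g$ are bounded and have four bounded derivatives.
- **A3)** The entries of $\tilde W$ are i.i.d. from a fixed centred sub-Gaussian law of unit variance. Independently, the entries of $W_0$ are i.i.d. $\mathcal N(0,\sigma_0^2)$.

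**Theorem 1 (Below the threshold).** *Assume A1–A3 and fix $t>0$. There is a constant $C$, independent of the generator, such that for $T\le tN$,*

$$\max_{\mu\le T}d_{\rm MS}(P_\mu,P_\mu^*)=O_P\!\left(L^{10}\,\frac{\log^2N}{\sqrt N}\,e^{C\|\Omega\|T/N}\right).$$

*In particular, Gaussian equivalence holds at every linear sample size if $\|\Omega\|=o(\log N)$ and $L\le N^{1/21}$.*

To show that the exponential factor is necessary, we add one direction to a generator covered by Theorem 1. Write $c=(c_1,c^\circ)$, fix a unit vector $e$, and set

$$x=\sqrt\kappa\,s\,e+x^\circ .\tag{2}$$

- **B1)** The vector $x^\circ=\mathcal G^\circ(c^\circ)$ is centred and orthogonal to $e$. The map $\mathcal G^\circ$ is $O(1)$-Lipschitz, and $\sigma_0^2\,\mathbb E\|x^\circ\|^2/N\to q>0$.
- **B2)** The variable $s$ is a fixed Lipschitz function of $c_1$, and possibly of one unseen variable that $\mathcal G^\circ$ does not use. It has mean zero and variance one.
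- **B3)** We have $g(u)=\operatorname{erf}(u/\sqrt2)$, the function $\tilde g$ is odd, $K\ge2$, and no entry of $v_0$ is zero.

For large $\kappa$, this generator has $\|\Omega\|=\kappa$ and $L=O(\sqrt\kappa)$.

**Theorem 2 (Above the threshold).** *Assume A2, A3, B1–B3 and $\kappa=o(\sqrt N)$.*

*(a) If $s$ is not Gaussian, there are constants $\gamma,t_0,d_0>0$ such that $d_{\rm MS}(P_T,P_T^*)\ge d_0$ w.h.p. whenever*

$$\gamma N\log N/\kappa\le T\le t_0N .$$

*Suppose now that $K=2$, $v_0=(1,1)$ and $\mathbb P(s=0)=0$. Fix $t>0$ and $\varepsilon\in(0,1)$.*

*(b) There is a constant $\gamma$ such that $\mathbb E\phi^2\le\varepsilon$ w.h.p. at step $T$, whenever $\gamma N\log N/\kappa\le T\le tN$. If $s$ is not Gaussian, then also $d_{\rm MS}(P_T,P_T^*)\ge1/\varepsilon$ w.h.p.*

*(c) Let $s$ be non-Gaussian and $\kappa/\log N\to\infty$, and define*

$$T_*=\frac{N\log(N/\kappa)}{2\eta\,\omega\,\kappa},\qquad \omega=\frac{2}{\pi(1+q)}\Big(1-\frac1{\sqrt{1+2q}}\Big).$$

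*If $T\le(1-\varepsilon)T_*$, then $d_{\rm MS}(P_T,P^*_T)\to0$ in probability. If $(1+\varepsilon)T_*\le T\le tN$, then $d_{\rm MS}(P_T,P^*_T)\to\infty$ and $\mathbb E\phi^2\to0$ in probability.*

The proofs are in Appendices A and B.

### 2.2 Discussion

The two theorems locate the admissible size of $\|\Omega\|$ up to a constant factor. They also show that Gaussianity in model (2), with non-Gaussian $s$, lasts for $\Theta(N\log N/\kappa)$ steps whenever $\log N\ll\kappa\le N^{1/11}$.

To see the mechanism, write $\lambda=z+as$, where $z$ is the contribution of $x^\circ$. The vector $a\in\mathbb R^K$ starts at size $\sqrt{\kappa/N}$ and moves $\kappa$ times faster than the other order parameters. At initialisation the output of the student is noise, and the student can reduce this noise by saturating its units in opposite directions. Hence $a=0$ is a saddle, which SGD leaves after order $N\log N/\kappa$ steps. In parts (b) and (c), the two units then cancel and their gradients vanish. The student is left at the error $\frac12\mathbb Ey^2$ of the zero predictor.

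**Example 1 (Repeated pixels).** Let $D=N$ and $x=\sigma(Ac)$, where $\sigma$ is $\tanh$ scaled to unit variance. Let the first $\kappa$ rows of $A$ equal $e_1$, and let row $i$ equal $e_i$ for $i>\kappa$. This is of the form (2), with $e=\kappa^{-1/2}\sum_{i\le\kappa}e_i$. The GET of [2] bounds $d_{\rm MS}$ by $O(\kappa^2/\sqrt N)$ for all bounded student weights. When $\kappa$ is a large multiple of $\log N$, this is $O(\log^2N/\sqrt N)$, and yet the conclusion of the conjecture is false. The GET ceases to apply because the weights on the repeated pixels reach order $\sqrt N/\log N$.

**Example 2 (Global brightness).** Let $e=\mathbf 1/\sqrt N$, and let $\mathcal G^\circ$ be a linear isometry from $\mathbb R^{N-1}$ onto $e^\perp$. Then $\Omega=I+(\kappa-1)\mathbf 1\mathbf 1^\top/N$. Gaussian equivalence can therefore fail when every entry of $\Omega-I$ is $O(\log N/N)$. This is sharp too, since entries that are uniformly $o(\log N/N)$ give $\|\Omega\|=o(\log N)$.

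The threshold concerns the worst case over learning problems, and a large eigenvalue need not be harmful in a given experiment. For instance, $\omega\sim2q/\pi$ as $q\to0$, so the instability used here is weak for small initial weights. We have not optimised the power of $L$ in Theorem 1.

## 3 Consequences for the test error

A Gaussian model could in principle predict the test error correctly even when the pre-activations are not Gaussian. We now rule this out. Let $\mathrm{pmse}^{G}$ be the error of SGD trained and tested on jointly Gaussian $(x,c)$ with the same covariances $\Omega,\Phi$ as (2). Let $\mathrm{pmse}^\circ$ be the error when the added direction is removed, that is, when $\kappa=0$.

**Corollary 3.** *Assume A2, A3, B1 and B3, with $K=2$ and $v_0=(1,1)$. For all $t,\varepsilon>0$ there are a variable $s$ satisfying B2 and a constant $\gamma$ with the following property. For $\kappa=\gamma\log N$, $T=\lfloor tN\rfloor$ and large $N$, with probability at least $1-\varepsilon$,*

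$$|\mathrm{pmse}_T-\mathrm{pmse}_T^\circ|\le\varepsilon\qquad\text{and}\qquad\big|\mathrm{pmse}_T^G-\tfrac12\mathbb Ey^2\big|\le\varepsilon .$$

The proof, in Appendix C, takes $s$ to be a feature that is rarely present.

**Discussion.** Whatever the student can learn from $x^\circ$ by step $T$, it still learns from the true data, while the Gaussian model predicts that it learns nothing. The two errors differ for every teacher when $t$ is small and $\varepsilon$ is small enough. Indeed, Lemma 6 below gives

$$\mathrm{pmse}_T^\circ=\tfrac12\mathbb Ey^2+\tfrac2\pi\arcsin\tfrac q{1+q}+O(t)+o_P(1).$$

Thus, once $\|\Omega\|$ reaches order $\log N$, no equations of motion that involve the generator only through $\Omega$ and $\Phi$ can be correct for all generators.

## Appendix A. Proof of Theorem 1

We first state a result for a more general recursion, which we also need in Appendix B. We then deduce Theorem 1 and prove the general result. Constants $C$ may change from line to line.

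### A.1 A general recursion

Let $c$ collect all latent variables. Put $U_0=W_0^\top/\sqrt N$ and $\tilde U=\tilde W^\top/\sqrt D$, with zero rows added for the unseen variables. Consider

$$U_{\mu+1}=U_\mu-\frac\eta N\,x_\mu\,F_\mu(U_\mu^\top x_\mu,\tilde U^\top c_\mu,\psi_\mu)^\top .\tag{A.1}$$

Here $c_\mu$ and the auxiliary variable $\psi_\mu$ are independent of each other and of the past. The $\mathbb R^K$-valued function $F_\mu$ may depend on the past, including the teacher. It is bounded by a constant, and so are its first and second derivatives in its first two arguments.

Let $X=(x,c)\in\mathbb R^n$, $\Sigma=\mathbb EXX^\top$ and $V=\operatorname{diag}(U,\tilde U)$. Define the error in Stein's identity,

$$\mathcal S(V)=\sup_\varphi\big\|\mathbb E[X\varphi(V^\top X)]-\Sigma V\,\mathbb E\nabla\varphi(V^\top X)\big\|,$$

where the supremum is over functions whose gradient is bounded by $1$ and is $1$-Lipschitz.

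**Proposition 4.** *Assume A1 and A3, let $T\le tN$, and put $\mathcal E_N=e^{C\|\Omega\|T/N}N^{-1/2}\log^2N$. Then*

$$\max_{\mu\le T}\mathcal S(V_\mu)=O_P(L^9\mathcal E_N),\qquad \max_{\mu\le T}\sup_f|\mathbb Ef(V_\mu^\top X)-\mathbb Ef(Z_\mu^*)|=O_P(L^{10}\mathcal E_N).$$

*Here $Z^*_\mu\sim\mathcal N(0,V_\mu^\top\Sigma V_\mu)$, and $f$ ranges over functions with second and third derivatives bounded by $1$.*

### A.2 Proof of Theorem 1

Since $g$ and $\tilde g$ are bounded, (1) gives $|v_{\mu+1}|\le|v_\mu|+C(1+|v_\mu|)/N$. Hence $|v_\mu|\le C$ for $\mu\le tN$, deterministically. Define

$$\ell(\lambda,\nu,v)=\tfrac12\phi^2-y\phi,\qquad F=\nabla_\lambda\ell .$$

Then $U_\mu=W_\mu^\top/\sqrt N$ follows (A.1) with $F_\mu=F(\cdot,\cdot,v_\mu)$, and Proposition 4 applies. ∎

### A.3 Proof of Proposition 4

After doubling $L$, the map $c\mapsto X$ is $L$-Lipschitz. The Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ gives $\|\Sigma\|\le L^2$, and hence $\|\Phi\|\le L$.

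#### A.3.1 A measure of delocalisation

For independent pixels, delocalisation is measured by the $\ell^\infty$ norm. The following seminorm replaces it. For a matrix, $[V]$ denotes the sum of the seminorms of its columns.

**Lemma 5.** *There is a seminorm $[\,\cdot\,]$ on $\mathbb R^n$, depending only on $\mathcal G$, with the following properties.*

*(a) $[u]\le L^2\|u\|$.*

*(b) $\mathcal S(V)\le L\|V\|\,[V]$.*

*(c) Let $Y_j$ be a martingale in $\mathbb R^n$ with $Y_0=0$. Suppose its increments have norm at most $b$, and the sum of their conditional covariances is at most $b^2I$. Then*

$$\mathbb P\big(\max_j[Y_j]\ge\xi L^2b\big)\le2n^2e^{-\xi^2/(18+\xi)}\qquad\text{for all }\xi>0 .$$

*Proof.* Let $J(c)$ be the Jacobian of $X$, and let $\bar J(c)=\int_0^1\mathbb E_{c'}J(pc+\sqrt{1-p^2}\,c')\,dp$, where $c'$ is an independent copy of $c$. The Gaussian covariance identity (see [16]) reads

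$$\mathbb E[Xf]=\mathbb E[\bar J\nabla f]\tag{A.2}$$

for every function $f(c)$ with square-integrable weak gradient. The Stein kernel $\tau=\bar JJ^\top$ therefore satisfies $\|\tau\|\le L^2$ and $\mathbb E\tau=\Sigma$.

Let $\mathcal H$ be the completion of the centred Lipschitz functions of $c$ under the norm $\|f\|_{\mathcal H}^2=\mathbb E\|\nabla f\|^2$. This norm dominates the $L^2$ norm. Define the operator $\mathcal T(u):\mathcal H\to\mathbb R^n$ and the seminorm by

$$\mathcal T(u)f=\mathbb E[f\tau]\,u,\qquad[u]=\|\mathcal T(u)\|_{\rm op}.$$

Part (a) is immediate. For (b), put $f_j=\partial_j\varphi(V^\top X)-\mathbb E\,\partial_j\varphi(V^\top X)$, so that $\|f_j\|_{\mathcal H}\le L\|V\|$. By (A.2), the vector inside the norm in $\mathcal S(V)$ equals $\sum_j\mathcal T(V_j)f_j$, where $V_j$ are the columns of $V$.

For (c), we first prove that

$$\Big\|\sum_i\mathcal T(e_i)\mathcal T(e_i)^*\Big\|\le L^4,\qquad\Big\|\sum_i\mathcal T(e_i)^*\mathcal T(e_i)\Big\|\le9L^4.\tag{A.3}$$

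For a unit vector $u$, we have $\|\mathcal T(e_i)^*u\|_{\mathcal H}^2\le\mathbb E(u^\top\tau e_i)^2$. Summing over $i$ gives the first bound.

The second bound says that $\|\mathbb E[f\tau]\|_F\le3L^2$ when $\|f\|_{\mathcal H}=1$. By density we may take $f$ Lipschitz. Applying (A.2) to the functions $fX_j$ gives

$$\mathbb E[f\tau]=\mathbb E[fXX^\top]-\mathbb E[\bar J\nabla f\,X^\top].$$

Pair this with a matrix $B$ of unit Frobenius norm. We treat the first term with the Poincaré inequality, as is done for third moments in work on stochastic localisation [17]. It is at most

$$\operatorname{Var}(X^\top BX)^{1/2}\le L\big(\mathbb E\|(B+B^\top)X\|^2\big)^{1/2}\le2L^2.$$

The second term is at most $L(\mathbb E\|BX\|^2)^{1/2}\le L^2$. This proves (A.3).

All the operators $\mathcal T(u)$ vanish on a common subspace of codimension at most $n^2$. We may thus view them as matrices with $n$ rows and at most $n^2$ columns.

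We now use the matrix Freedman inequality [18, Corollary 1.3]. Consider a martingale of $d_1\times d_2$ matrices started at zero, with increments of norm at most $R$ and with row and column predictable variations of norm at most $\varsigma^2$. The probability that its norm ever reaches $u$ is at most $(d_1+d_2)\exp(-u^2/(2\varsigma^2+2Ru/3))$. By (a) and (A.3), this applies to $\mathcal T(Y_j)$ with $R=L^2b$ and $\varsigma^2=9L^4b^2$. ∎

#### A.3.2 A linear comparison process

Let $f_\mu$ be the average of $F_\mu$ over $\psi_\mu$, and let $b_\mu(U)=\mathbb E[x f_\mu(U^\top x,\tilde U^\top c)^\top]$. By Cauchy–Schwarz, $\|b_\mu\|\le CL$ and $b_\mu$ is $C\|\Omega\|$-Lipschitz. We can write

$$U_{\mu+1}=U_\mu-\tfrac\eta Nb_\mu(U_\mu)-\xi_\mu,$$

where the $\xi_\mu$ are martingale differences whose columns have conditional covariance at most $CL^2N^{-2}I$. By Doob's inequality, $\max_\mu\|\sum_{j<\mu}\xi_j\|$ and $\max_\mu\|V_\mu\|$ are $O_P(L)$.

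Using the same noise, define $\bar U_0=U_0$, $\bar V_\mu=\operatorname{diag}(\bar U_\mu,\tilde U)$ and

$$\bar U_{\mu+1}=\bar U_\mu-\tfrac\eta N\big(\Omega\bar U_\mu A_\mu+\Phi\tilde UA_\mu'\big)-\xi_\mu .$$

Here $A_\mu$ and $A'_\mu$ are the $K\times K$ and $M\times K$ blocks of the bounded matrix $\mathbb E\nabla f_\mu(\bar V_\mu^\top X)$. Summing over steps gives

$$\bar U_\mu=G_\mu-\frac\eta N\sum_{j<\mu}\Omega\bar U_jA_j,\qquad G_\mu=U_0-\sum_{j<\mu}\xi_j-\Phi\tilde U\,\frac\eta N\sum_{j<\mu}A_j'.\tag{A.4}$$

Put $\hat\Omega=\Omega/\|\Omega\|$, and embed $\mathbb R^N$ in $\mathbb R^n$ as the first $N$ coordinates. For each $k\le T$, the columns of $\hat\Omega^k\sum_{j<\mu}\xi_j$ are martingales in $\mu$. The columns of $\hat\Omega^kU_0$ and $\hat\Omega^k\Phi\tilde U$ are sums of independent centred vectors, one for each weight.

Truncate these increments to $\|x_j\|\le2L\sqrt N$ and to weights of modulus at most $\log N$, and recentre them. By Gaussian concentration and A3, w.h.p. no truncation takes effect, and the recentring moves each sum by $O(L/N)$ in Euclidean norm. Lemma 5(c) applies with $b=CL\log N/\sqrt N$. A union bound over $k$ gives, w.h.p.,

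$$\max_{k,\mu\le T}[\hat\Omega^kG_\mu]\le CL^3N^{-1/2}\log^2N .$$

The same argument and bound apply to the teacher columns of $\bar V_\mu$.

Let $\Lambda_\mu=\max_{k\le T-\mu}[\hat\Omega^k\bar U_\mu]$. If $j<\mu$ and $k\le T-\mu$, then $k+1\le T-j$. Hence (A.4) yields

$$\Lambda_\mu\le CL^3N^{-1/2}\log^2N+\frac{C\|\Omega\|}N\sum_{j<\mu}\Lambda_j .$$

Grönwall's inequality gives $[\bar V_\mu]=O_P(L^3\mathcal E_N)$. Applied to (A.4) in the Euclidean norm, it gives $\|\bar V_\mu\|=O_P(Le^{C\|\Omega\|T/N})$. By Lemma 5(b), after enlarging the constant in $\mathcal E_N$,

$$\max_{\mu\le T}\mathcal S(\bar V_\mu)=O_P(L^5\mathcal E_N).$$

#### A.3.3 Final steps

By the definition of $\mathcal S$, the matrix $\Omega\bar U_\mu A_\mu+\Phi\tilde UA'_\mu$ is within $C\mathcal S(\bar V_\mu)$ of $b_\mu(\bar U_\mu)$. The noise cancels in $U-\bar U$, so

$$\|U_{\mu+1}-\bar U_{\mu+1}\|\le\Big(1+\frac{C\|\Omega\|}N\Big)\|U_\mu-\bar U_\mu\|+\frac CN\mathcal S(\bar V_\mu).$$

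Thus $\max_\mu\|U_\mu-\bar U_\mu\|=O_P(L^5\mathcal E_N)$. Cauchy–Schwarz gives $|\mathcal S(V)-\mathcal S(\bar V)|\le C(L^2+L^3\|V\|)\|U-\bar U\|$, which proves the first claim.

For the second claim, let $Z=V^\top X$, take $Z^*$ independent of $Z$, and set $\varphi_j(z)=p^{-1/2}\,\mathbb E\,\partial_jf(\sqrt p\,z+\sqrt{1-p}\,Z^*)$. The gradient of $\varphi_j$ is bounded and Lipschitz, uniformly in $p\in(0,1)$. Gaussian integration by parts gives

$$\frac d{dp}\mathbb Ef(\sqrt p\,Z+\sqrt{1-p}\,Z^*)=\frac12\sum_jV_j^\top\Big(\mathbb E[X\varphi_j(Z)]-\Sigma V\,\mathbb E\nabla\varphi_j(Z)\Big).$$

The right-hand side has modulus at most $C\|V\|\mathcal S(V)$. Integrating over $p$ completes the proof. ∎

## Appendix B. Proof of Theorem 2

Fix a horizon $t\ge1$. All steps satisfy $\mu\le tN$, and all error terms are uniform over these steps. Put $h=\eta\kappa/N$, so that $Nh^2\to0$. In every part of the theorem, $\kappa\to\infty$.

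### B.1 Fast and slow variables

In this appendix, $\Omega$, $\Phi$ and $\tilde U$ refer to $(x^\circ,c^\circ)$. Let $a_\mu=\sqrt{\kappa/N}\,W_\mu e$. Let $U_\mu$ start at $W_0^\top/\sqrt N$ and receive only the $x^\circ$ part of each update. With $z=U^\top x^\circ$ and $\nu^\circ=\tilde U^\top c^\circ$, we have

$$\lambda=z+as,\qquad\nu=\nu^\circ+\tilde uc_1,$$

where $\tilde u$ is the first column of $\tilde W/\sqrt D$. The updates are

$$\mathrm da=-hsF,\qquad \mathrm dU=-\tfrac\eta Nx^\circ F^\top,\qquad \mathrm dv=-\tfrac\eta N\nabla_v\ell .$$

The recursion for $U$ has the form (A.1) with $\psi=(s,c_1)$, and the bounds on $F_\mu$ do not depend on $a_\mu$. So Proposition 4 applies with $L=O(1)$.

Consequently, we may replace $(z,\nu^\circ)$ by a Gaussian vector $(z^*,\nu^*)$ that has the same covariance $\Gamma$ and is independent of $s$. We may also drop the term $\tilde uc_1$. For functions with three bounded derivatives, possibly multiplied by $s$ or $s^2$, this changes expectations by $O_P(N^{-1/2}\log^2N)$, uniformly in $a$. We call this *Gaussian replacement*.

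The slow variables are $\vartheta=(\Gamma,v)$. By Chebyshev's inequality, $\vartheta_0\to\vartheta_*=(\operatorname{diag}(qI_K,I_M),v_0)$ in probability. Define

$$\delta_\mu=\max_{j\le\mu}|\vartheta_j-\vartheta_*|,\qquad\mathcal L(a,\vartheta)=\mathbb E\,\ell(z^*+as,\nu^*,v),\qquad\chi(a,\vartheta)^2=\mathbb E\,\phi(z^*+as)^2 .$$

We write $\mathcal L_\mu$ and $\chi_\mu$ for the values at step $\mu$, and $\mathcal L_*(a)=\mathcal L(a,\vartheta_*)$.

Fix $\delta_*>0$ such that $\Gamma$ is non-degenerate and $v\neq0$ on the closed ball $|\vartheta-\vartheta_*|\le\delta_*$. On this ball, $\mathcal L$ has bounded derivatives up to order three, uniformly in $a$, because derivatives in $\Gamma$ can be placed on the Gaussian density.

Since $\tilde g$ is odd and Lipschitz, regressing $\nu^*$ on $z^*$ gives

$$\|\mathbb E[y\mid z^*]\|_{L^2}\le C|\vartheta-\vartheta_*|,\qquad\text{and hence}\qquad|\mathcal L-\tfrac12\chi^2|\le C\chi\,|\vartheta-\vartheta_*|.\tag{B.1}$$

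Finally, let $B_\mu(a)=\mathbb E[sF(z+as,\nu,v_\mu)]$, where $z=U_\mu^\top x^\circ$. Then

$$a_{\mu+1}=a_\mu-hB_\mu(a_\mu)+h\zeta_\mu,\qquad B_\mu(a)=\nabla_a\mathcal L(a,\vartheta_\mu)+O_P(N^{-1/2}\log^2N).\tag{B.2}$$

The $\zeta_\mu$ are martingale differences with bounded conditional fourth moments.

**Lemma 6.** *We have $\delta_\mu\le C\mu/N+o_P(1)$, and the one-step increments of $\vartheta$ are $o_P(1)$. For all $\mu'\le\mu$ with $\delta_\mu\le\delta_*$,*

$$\delta_\mu\le\delta_{\mu'}+\frac CN\sum_{j=\mu'}^{\mu-1}(\chi_j+\delta_j)+o_P(1),\qquad\mathcal L_\mu\le\mathcal L_{\mu'}+\frac CN\sum_{j=\mu'}^{\mu-1}(\chi_j+\delta_j)^2+o_P(1).$$

*Proof.* We first check that $\max_\mu\|U_\mu\|\le C$ w.h.p. The initial value and the total drift are bounded, so it suffices to expand $\|\sum_{j<\mu}\xi_j\|_F^2$. The diagonal terms sum to at most $C$ when all $\|x_j^\circ\|^2\le CN$, which holds w.h.p. The cross terms form a martingale of variance $O(1/N)$. We may therefore stop the process if $\|U_\mu\|$ or $\|\tilde U\|$ exceeds a large constant.

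The blocks of $\Gamma$ that move are $Q=U^\top\Omega U$ and $R=U^\top\Phi\tilde U$. Their increments are

$$\mathrm dQ=-\tfrac\eta N\big(U^\top\Omega x^\circ F^\top+Fx^{\circ\top}\Omega U\big)+\tfrac{\eta^2}{N^2}(x^{\circ\top}\Omega x^\circ)FF^\top,\qquad\mathrm dR=-\tfrac\eta NFx^{\circ\top}\Phi\tilde U .$$

Hence $\mathbb E|\mathrm d\vartheta|^2\le C/N^2$, and the martingale part of $\vartheta$ is $O_P(N^{-1/2})$. The first two claims follow. Moreover,

$$N|\mathbb E\,\mathrm d\vartheta|\le C\big(\|\mathbb E[x^\circ F^\top]\|+\mathbb E|F|^2+|\mathbb E\nabla_v\ell|\big)+o_P(1).$$

By the bound on $\mathcal S$, the first term on the right is at most $C|\mathbb E\nabla_{(\lambda,\nu)}F|+o_P(1)$.

We now apply Gaussian replacement and bound each term. Let $\varrho$ be the density of $(z^*,\nu^*)$.

- Integration by parts writes each entry of $\mathbb E\nabla_{(\lambda,\nu)}F$ as the expectation of $\ell$ times a quadratic polynomial with bounded coefficients. The entries of $\nabla_\Gamma\mathcal L$ have the same form. Since $|\ell|\le C|\phi|$, both are $O(\chi)$.
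- We have $\mathbb E|F|^2\le C\,\mathbb E|\nabla_z\phi|^2=-C\,\mathbb E[\phi\,(\Delta_z\phi+\nabla_z\phi\cdot\nabla_z\log\varrho)]\le C\chi$.
- By (B.1), $\partial_{v^k}\mathcal L=\mathbb E[(\phi-y)g(\lambda^k)]=O(\chi+\delta)$.

Thus both $N|\mathbb E\,\mathrm d\vartheta|$ and $|\nabla_\vartheta\mathcal L|$ are at most $C(\chi+\delta)+o_P(1)$. This gives the inequality for $\delta_\mu$.

For $\mathcal L_\mu$, Taylor's formula gives

$$\mathrm d\mathcal L\le\nabla_a\mathcal L\cdot\mathrm da+\nabla_\vartheta\mathcal L\cdot\mathrm d\vartheta+C(|\mathrm da|^2+|\mathrm d\vartheta|^2).$$

The expected sum of the quadratic terms is $O(Nh^2+1/N)$, and so is the variance of the martingale part. By (B.2) and completing the square, the drift of the first term is at most $h\,O_P(N^{-1}\log^4N)$, which sums to $o_P(1)$. The drift of the second term is at most $(C(\chi+\delta)^2+o_P(1))/N$. ∎

### B.2 The saddle

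Put $r=(1+2q)^{-1/2}\in(0,1)$ and $\bar g(u)=g(u/\sqrt{1+q})$. For $Z\sim\mathcal N(0,q)$,

$$\mathbb Eg(Z+u)=\bar g(u),\qquad\mathbb E[g(Z+u)g'(Z+u)]=\bar g'(u)\,\bar g(ru).$$

The first identity is Gaussian convolution. The second follows from it, because weighting $\mathcal N(u,q)$ by $g'$ produces $\mathcal N\big(\frac u{1+q},\frac q{1+q}\big)$. Since $\mathcal L_*=\frac12\chi(\cdot,\vartheta_*)^2$, we obtain

$$\partial_k\mathcal L_*(a)=v_0^k\,\mathbb E\Big[s\,\bar g'(a^ks)\Big(v_0^k\,\bar g(ra^ks)+\sum_{l\ne k}v_0^l\,\bar g(a^ls)\Big)\Big].\tag{B.3}$$

So the origin is a critical point, with Hessian

$$H=\frac2{\pi(1+q)}\operatorname{diag}(v_0)\big[\mathbf 1\mathbf 1^\top-(1-r)I\big]\operatorname{diag}(v_0).$$

This matrix has $K-1$ negative eigenvalues and one positive eigenvalue. Let $a^-$ and $a^+$ be the projections of $a$ on the corresponding spaces. Let $\omega$ be the smallest modulus of a negative eigenvalue. For $v_0=(1,1)$, this is the constant in Theorem 2(c).

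### B.3 Escape from the saddle

**Lemma 7.** *Fix $\theta\in(0,1]$ and $\omega'\in(0,\omega)$, and put $T_1=\log(1/h)/(2\omega'h)$. There are constants $t_1,C_0>0$ such that the following holds for every sufficiently small $\rho>0$. If $T_1\le t_1N$, there is a stopping time $\mu_1$ such that w.h.p. $\mu_1\le T_1$ and*

$$a_{\mu_1}\in\mathcal K=\{a:\ \rho\le|a|\le C_0\rho,\ |a^+|\le\theta|a^-|\}.$$

*Proof.* The map $B_\mu$ is $C$-Lipschitz. Since $s$ is centred and independent of $(z,\nu^\circ)$, we have $|B_\mu(0)|\le C|\tilde u|$. While $\delta_\mu\le\delta_*$, Gaussian replacement also gives

$$|\nabla B_\mu(a)-H|\le C(|a|+\delta_\mu)+o_P(1).\tag{B.4}$$

*Blocks.* Let $n_0=\lceil1/h\rceil$ and $\alpha_k=a_{kn_0}$, and define

$$\Xi_k=|\tilde u|+\max_{j\le n_0}\Big|h\sum_{i<j}\zeta_{kn_0+i}\Big|.$$

By Doob's inequality, $\Xi_k$ has second moment at most $Ch$.

Within block $k$, compare (B.2) with the recursion $a'_{\mu+1}=a'_\mu-h(B_\mu(a'_\mu)-B_\mu(0))$ started at $\alpha_k$. Grönwall's inequality gives $|a'_\mu|\le C|\alpha_k|$ and $|a_\mu-a_\mu'|\le C\Xi_k$. Using (B.4) and $(I-hH)^{n_0}=e^{-H}+O(h)$, we find

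$$|\alpha_{k+1}-e^{-H}\alpha_k|\le C\big(|\alpha_k|+\delta_{(k+1)n_0}+o_P(1)\big)|\alpha_k|+C\Xi_k .$$

Given $\beta>0$, Lemma 6 lets us choose $t_1$ and $\rho$ so small that, w.h.p.,

$$|\alpha_{k+1}-e^{-H}\alpha_k|\le\beta|\alpha_k|+C\Xi_k\quad\text{whenever }|\alpha_k|\le\rho\text{ and }(k+1)n_0\le t_1N.\tag{B.5}$$

Fix $\bar\omega\in(\omega',\omega)$, and choose $\beta$ with $e^\omega-3\beta\ge e^{\bar\omega}$ and $\theta+3\beta\le\theta e^{\bar\omega}$.

*The first blocks.* Fix $k_1$ and let $j_1=k_1n_0$, which is $o(N)$. Up to step $j_1$, we have $|a_\mu|=O_P(\sqrt h)$ and $\delta_\mu=o_P(1)$. Also $|\tilde u|=o_P(\sqrt h)$, since $\kappa\to\infty$. By (B.4),

$$\frac{\alpha_{k_1}}{\sqrt h}=(I-hH)^{j_1}\frac{a_0}{\sqrt h}+\sqrt h\sum_{j<j_1}(I-hH)^{j_1-1-j}\zeta_j+o_P(1).$$

By Gaussian replacement, the conditional covariances of these $\zeta_j$ converge uniformly in probability to a constant matrix $S$. The vector $a_0/\sqrt h$ has law $\mathcal N(0,\sigma_0^2I/\eta)$, and we regard it as a sum of $N$ independent Gaussian increments that precede the others.

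We use the martingale central limit theorem [19, Corollary 3.1]: a martingale array is asymptotically Gaussian if its summed conditional covariances converge in probability to a constant and its summed fourth moments tend to zero. It shows that $\alpha_{k_1}/\sqrt h$ has a centred Gaussian limit with covariance

$$\frac{\sigma_0^2}\eta e^{-2k_1H}+\int_0^{k_1}e^{-uH}Se^{-uH}\,du .$$

On the unstable space, this covariance is at least $(\sigma_0^2/\eta)e^{2\omega k_1}$. On the stable space, it is bounded uniformly in $k_1$. Consider the event

$$|\alpha_{k_1}^-|\ge e^{\bar\omega k_1}\sqrt h,\qquad|\alpha_{k_1}^+|\le\theta|\alpha_{k_1}^-|,\qquad C\Xi_k\le\beta e^{\bar\omega k}\sqrt h\ \text{ for all }k\ge k_1 .$$

By the Gaussian limit and Chebyshev's inequality, its probability tends to one as $N\to\infty$ and then $k_1\to\infty$.

*Induction.* Work on this event. Suppose that $|\alpha_k|\le\rho$, $|\alpha_k^+|\le\theta|\alpha_k^-|$ and $|\alpha_k^-|\ge e^{\bar\omega k}\sqrt h$. The error in (B.5) is then at most $3\beta|\alpha_k^-|$. Therefore

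$$|\alpha_{k+1}^-|\ge e^{\bar\omega}|\alpha_k^-|,\qquad|\alpha_{k+1}^+|\le(\theta+3\beta)|\alpha_k^-|\le\theta|\alpha_{k+1}^-|,\qquad|\alpha_{k+1}|\le C_0|\alpha_k| .$$

Let $k$ be the first index with $|\alpha_k|\ge\rho$. It exceeds $k_1$ w.h.p. The induction shows that $\alpha_k\in\mathcal K$ and $k\le\lceil\log(1/h)/(2\bar\omega)\rceil$. Hence $\mu_1=kn_0\le T_1$ for large $N$. This conclusion does not involve $k_1$, so it holds w.h.p. ∎

### B.4 Distance from the Gaussian law

**Lemma 8.** *Suppose $s$ is not Gaussian. For each $\rho'>0$ there is $d'>0$ such that, w.h.p., $|a_T|\ge\rho'$ implies $d_{\rm MS}(P_T,P_T^*)\ge d'|a_T|^2$.*

*Proof.* Choose $u$ with $D_s=|\mathbb Ee^{ius}-e^{-u^2/2}|>0$. The projection of $\lambda$ on $a_T/|a_T|$ is $|a_T|s+Z$. Here $Z$ is centred and independent of $s$, and has variance $\varsigma^2\le C$.

Set $k=u/|a_T|$, which is bounded. By Gaussian replacement, the characteristic functions of this projection under $P_T$ and $P_T^*$ differ at $k$ by at least $D_se^{-k^2\varsigma^2/2}-o_P(1)$. The functions $\cos(k\,\cdot)$ and $\sin(k\,\cdot)$ become admissible test functions after division by $\max(k^2,|k|^3)\le C/|a_T|^2$. ∎

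### B.5 Final steps

**Part (a).** Choose $\theta$ so small that $a^\top Ha\le-\omega|a|^2/4$ whenever $|a^+|\le\theta|a^-|$. Choose $\rho$ so small that $\mathcal L_*\le\mathcal L_*(0)-\omega\rho^2/16$ on $\mathcal K$. Apply Lemma 7 with $\omega'=\omega/2$. For large $\gamma$ and $t_0\le t_1$, we have $\mu_1\le T_1\le T$ w.h.p.

For small $t_0$, Lemma 6 gives

$$\mathcal L_*(a_T)\le\mathcal L_*(a_{\mu_1})+Ct_0+o_P(1)\le\mathcal L_*(0)-\omega\rho^2/32\qquad\text{w.h.p.}$$

Since $\mathcal L_*(a)\ge\mathcal L_*(0)-C|a|^2$, the norm $|a_T|$ is bounded below. Lemma 8 concludes the proof.

**Part (b).** *The limiting flow.* The function $\bar g$ is odd and strictly increasing. By (B.3), $\partial_1\mathcal L_*$ therefore has the sign of $ra^1+a^2$, and $\partial_2\mathcal L_*$ has the sign of $a^1+ra^2$. In particular, the origin is the only critical point.

Take $\theta=(1-r)/(1+r)$. The cone $|a^+|\le\theta|a^-|$ then consists of the sector

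$$ra^1+a^2\le0\le a^1+ra^2$$

and its negative. In this sector, the flow $\dot a=-\nabla\mathcal L_*(a)$ has $\dot a^1\ge0\ge\dot a^2$, and it points inwards on both boundary rays. A non-zero trajectory thus stays in the sector and is monotone. As there is no critical point for it to approach, $a^1\to+\infty$ and $a^2\to-\infty$. The opposite sector is symmetric.

Since $s\ne0$ almost surely, $g(z^{*1}+a^1s)+g(z^{*2}+a^2s)\to0$ almost surely along the flow. Hence $\chi^2=2\mathcal L_*$ decreases to zero. By Dini's theorem, the convergence is uniform over starting points in the compact set $\mathcal K$. Given $\varepsilon'>0$, fix a flow time $u$ at which $\chi^2\le\varepsilon'$ for all of them.

*SGD follows the flow.* Take $\omega'=\omega/2$. For large $N$,

$$T_1+\lceil u/h\rceil\le CN\log N/\kappa\le CT/\gamma .$$

So Lemma 7 applies when $\gamma$ is large. The step $\mu_2=\mu_1+\lceil u/h\rceil$ is then at most $T$ w.h.p., and $\delta_{\mu_2}\le C/\gamma+o_P(1)$.

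By (B.2) and Grönwall's inequality, $a_{\mu_2}$ is within $C_u\delta_{\mu_2}+o_P(1)$ of the flow started at $a_{\mu_1}$ and run for time $u$. Put $m_\mu=\chi_\mu^2+\delta_\mu^2$. For large $\gamma$, we conclude that $m_{\mu_2}\le2\varepsilon'$ w.h.p.

*The collapse persists.* By (B.1), $\chi_\mu^2\le4\mathcal L_\mu+C\delta_\mu^2$ and $\mathcal L_\mu\le Cm_\mu$. Lemma 6 and Cauchy–Schwarz then give, for $\mu\ge\mu_2$ with $\delta_\mu\le\delta_*$,

$$m_\mu\le Cm_{\mu_2}+\frac CN\sum_{j=\mu_2}^{\mu-1}m_j+o_P(1).$$

Hence $m_\mu\le C\varepsilon'+o_P(1)$, with $C$ independent of $\varepsilon'$. The increments of $\delta_\mu$ are $o_P(1)$, so for small $\varepsilon'$ it cannot reach $\delta_*/2$. The bound therefore holds up to step $T$, and $\mathbb E\phi^2=\chi_T^2+o_P(1)\le\varepsilon$ w.h.p.

Finally, $\chi$ is continuous and positive on each compact set $\{|a|\le A,\ |\vartheta-\vartheta_*|\le\delta_*\}$. Taking $\varepsilon'$ small thus forces $|a_T|>A$, for any prescribed $A$. Lemma 8, with $\rho'=1$, gives the bound on $d_{\rm MS}$.

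**Part (c).** Here $T_*=o(N)$ and $T_*\sim\log(1/h)/(2\omega h)$.

For the second claim, choose $\omega'$ so close to $\omega$ that $T_1\le(1+\varepsilon/2)T_*$ for large $N$. Then $\mu_2\le(1+\varepsilon)T_*$ w.h.p. and $\delta_{\mu_2}=o_P(1)$. The proof of (b) now applies with every $\varepsilon'>0$.

For the first claim, note that $\|e^{-H}\|=e^\omega$ and $\sum_je^{-\omega j}\Xi_j=O_P(\sqrt h)$. As long as the block endpoints stay below $\rho$, (B.5) shows that

$$|a_\mu|\le(e^\omega+\beta)^k\,O_P(\sqrt h)\qquad\text{throughout block }k,$$

uniformly in $k$. For small $\beta$, this tends to zero for all $k\le(1-\varepsilon)hT_*$. So w.h.p. the endpoints do stay below $\rho$, and $a_T=o_P(1)$.

The vector $(as,\tilde uc_1)$ is centred and independent of $(z,\nu^\circ)$. Adding it changes the expectation of an admissible test function by at most $C(|a|^2+|\tilde u|^2)$, and the same holds under the Gaussian law. Proposition 4 now gives $d_{\rm MS}(P_T,P_T^*)=o_P(1)$. ∎

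## Appendix C. Proof of Corollary 3

**The true data.** For any $p>0$, there is a smooth, odd, Lipschitz function $\sigma$ such that $s=\sigma(c_1)$ has unit variance and $\mathbb P(s\ne0)\le p$. Run SGD on (2) and on $x^\circ$, with the same latent vectors and the same initialisation. Let $\mathcal D_\mu$ be the difference between the two values of $(U_\mu,v_\mu)$, with $U_\mu$ as in Section B.1, measured in the Euclidean norm. Write $\mathrm d\mathcal D=-\frac\eta NY$.

When $s=0$, the two values of $(F,\nabla_v\ell)$ differ by at most a constant times the difference in $(z,v)$. Otherwise they differ by at most a constant. The variable $s$ is independent of $x^\circ$. Gaussian concentration gives $\mathbb E\|x^\circ\|^4\le CN^2$ and $\mathbb E(u^\top x^\circ)^4\le C\|u\|^4$. Hence

$$\|\mathbb EY\|^2\le C(\|\mathcal D\|^2+p),\qquad\mathbb E\|Y\|^2\le CN(\|\mathcal D\|^2+p),$$

with $C$ independent of $\sigma$ and $\kappa$. It follows that

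$$\mathbb E\|\mathcal D_{\mu+1}\|^2\le(1+C/N)\|\mathcal D_\mu\|^2+Cp/N .$$

Since $\mathcal D_0=0$, the second moment of $\|\mathcal D_T\|$ is at most $Cp$. Also $|\mathrm{pmse}_T-\mathrm{pmse}_T^\circ|\le C(\|\mathcal D_T\|+p)$. For small $p$, Markov's inequality gives the first bound with probability at least $1-\varepsilon/2$, for every $\kappa$.

**The Gaussian data.** Fix this $\sigma$ and let $\hat\sigma=\mathbb E[sc_1]$. Let $\Omega^\circ,\Phi^\circ$ be the covariances of $(x^\circ,c^\circ)$. The Gaussian model is again of the form (2), with

$$s^G=\hat\sigma c_1+\sqrt{1-\hat\sigma^2}\,c',\qquad x^{\circ G}=\Phi^\circ c^\circ+(\Omega^\circ-\Phi^\circ\Phi^{\circ\top})^{1/2}c'',$$

where $c'$ and $c''$ are independent unseen standard Gaussian variables. It satisfies B1 and B2, and $\mathbb P(s^G=0)=0$.

The labels and outputs are bounded, so $|\mathrm{pmse}^G_T-\frac12\mathbb Ey^2|\le C(\mathbb E\phi^2)^{1/2}$. By Theorem 2(b), this is at most $\varepsilon$ w.h.p. when $\kappa=\gamma\log N$ with $\gamma$ large. ∎
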